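# WORST CASE DESIGN OF SISO CONTROL SYSTEMS WITH UNCERTAIN POLES AND ZEROS: MAJORIZATION TO PRESCRIBED ACCURACY

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with worst case frequency domain inequalities for a SISO plant whose gain, poles and zeros vary independently in intervals or rectangles, with no pole or zero on the frequency band of interest. It is shown that closed loop gains below a chosen ceiling can be majorized to within a factor $1+\varepsilon$, for all compensators at once, by means of finitely many admissible plants. One frequency requires $O(\varepsilon^{-1/2})$ plants and a whole band requires $O(\varepsilon^{-1})$. The constants depend on the ceiling, on the spread of the plant gain and, for a band, on the plant order and the position of the poles and zeros. Both exponents are optimal, and the majorizing functions are locally Lipschitz continuous where finite. For one frequency and a fixed ceiling, the computation takes time $\varepsilon^{-1/2}$ times a polynomial in the input length. Under the strong exponential time hypothesis this exponent is optimal as well.

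## Introduction

Semi-infinite optimization algorithms, such as the one in [G2], handle design inequalities that must hold over a continuum of frequencies. When the plant is uncertain, each evaluation of such an inequality also requires a global maximization over the plant parameters. For plants with uncertain gain, poles and zeros, Polak and Stimler [P1, P2] removed this difficulty by *majorization*. In [P1] they enclosed the *template*, i.e., the set of possible plant values at a given frequency, in a rectangle in the magnitude-phase plane. They proved that the resulting inequalities are easy to evaluate and locally Lipschitz continuous. However, they gave no bound on the conservatism, and we shall see that it can be infinite.

Later work has described the template more accurately. Fu, Dasgupta and Blondel [F1] reduce its boundary to the images of the edges of the parameter box and of certain internal segments. This is exact, but the number of edges is exponential in the plant order. Gutman, Baril and Neumann [G3] multiply the templates of the factors recursively on a grid, and polygonal or circular arc boundaries are propagated in [O1, G1]. A grid of mesh $\varepsilon$ uses on the order of $\varepsilon^{-2}$ points for a region and $\varepsilon^{-1}$ points for a curve, at each frequency. Finite sets of plants are selected in [A3] by local searches which depend on the compensator. NP-hardness is known for general uncertainty structures [B2], but this does not settle the case of a product of scalar factors. We know of no earlier determination of the number of plants, or of the time, that a given accuracy requires in this model.

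In this paper we replace the rectangle by a finite, compensator-independent *test set* of plants, assuming that no pole or zero can reach the band. Our method keeps only enough points to reproduce distances to the template, and this takes far fewer points than tracing its boundary. Several of the tools are borrowed. Selecting the points nearest to a surrounding net is due to Dudley [D1], and Lemma 3.2 is a variant of the concentric ball lemma of Arya, Malamatos and Mount [A4]. Summaries that survive composition are familiar from coresets [A2], and pruning after each factor is used in [G3, I1]. What we add is a multiplicative summary that can be propagated in time nearly linear in its size, its extension to all frequencies, and matching lower bounds.

In Section 2 we state the problem. In Section 3 we construct test sets for one frequency and for a band. In Section 4 we derive from them majorizations of the noise rejection, saturation, robustness and modified Nyquist inequalities of [P1]. In Section 5 we show that the exponents of $\varepsilon$ cannot be lowered.

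## Notation

$\langle u,v\rangle=\mathrm{Re}(u^*v)$ for $u,v\in\mathbb C$, where $*$ denotes complex conjugation.

$XY=\{uv\mid u\in X,\ v\in Y\}$ for $X,Y\subset\mathbb C$.

$|B|$ is the number of elements of a finite set $B$.

The constants in $O(\cdot)$ are absolute.

## 2. Formulation of the Problem

### 2.1. The Plant Model

As in [P1], the plant is $P_0(s,\alpha)\ell(s)$, with

$$P_0(s,\alpha)=\prod_{i=1}^n q_i(s,\alpha^i),\qquad \alpha\in A=A^1\times\dots\times A^n. \tag{2.1}$$

Each factor is one of the following:

(i) a gain, in a compact interval not containing $0$;

(ii) $(s+z)^{\pm1}$, with $z$ in a compact real interval;

(iii) $[(s+z)(s+z^*)]^{\pm1}$, with $z$ in a compact rectangle with sides parallel to the axes.

The sets $A^i$ may be degenerate, and at least one factor is not a gain. The unstructured part $\ell(j\omega)$ ranges over

$$L(\omega)=\{me^{j\phi}\mid \underline\ell_M(\omega)\le m\le\bar\ell_M(\omega),\ \underline\ell_A(\omega)\le\phi\le\bar\ell_A(\omega)\},$$

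where the four bounds are locally Lipschitz continuous and $\underline\ell_M>0$.

Let $\Omega\subset[0,\infty)$ be a closed interval, possibly a single point or unbounded. Let $Z$ be the set of all possible poles and zeros, and let $d(\omega)$ be the distance from $j\omega$ to $Z$.

**Assumption 2.1.** $d(\omega)>0$ for all $\omega\in\Omega$.

Unstable and nonminimum phase plants are allowed. Fixed poles on the axis, such as integrators, can be counted as part of the compensator. We measure the gain spread by the finite number

$$\Lambda=1+\sup_{\omega\in\Omega}\ \ln\frac{\max_{\alpha\in A}|P_0(j\omega,\alpha)|}{\min_{\alpha\in A}|P_0(j\omega,\alpha)|}. \tag{2.2}$$

### 2.2. Performance Inequalities and Test Sets

Let $C(x,s)$ be the compensator, with design vector $x$. The noise rejection and robustness requirements bound the magnitudes of

$$H_{yd}=\frac1{1+P_0\ell C},\qquad H_{yu}=\frac{P_0\ell C}{1+P_0\ell C}.$$

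For $H$ equal to either of these, and $B\subset A$ compact, let

$$\psi_B(x,\omega)=\max_{\alpha\in B,\ \ell\in L(\omega)}|H|\ \in[0,\infty]. \tag{2.3}$$

The inequalities to be satisfied have the form $\psi_A(x,\omega)\le\kappa(\omega)$ for all $\omega\in\Omega$.

To see what the rectangle can lose, let $P_0=1/(s+p)$ with $p\in[1/\sqrt3,\sqrt3]$, and let $\ell=1$, $\omega=1$ and $C(x,j)=-(1+j\sqrt3)$. Then $|H_{yd}|\le2/(\sqrt3-1)<3$ for every $p$. Yet $-1/C=\frac12e^{-j\pi/3}$ is a corner of the rectangle, so the majorizing function of [P1] is infinite.

**Definition 2.1.** Let $r,\varepsilon\in(0,1]$. A finite set $B\subset A$ is an *$(r,\varepsilon)$-test set* for $P_0$ on $\Omega$ if, for all $\omega\in\Omega$ and all $c\in\mathbb C$,

$$\min_{\alpha\in B}|1+cP_0(j\omega,\alpha)|\le(1+\varepsilon)\max\Big\{r,\ \min_{\alpha\in A}|1+cP_0(j\omega,\alpha)|\Big\}. \tag{2.4}$$

The number $1/r$ is the ceiling on the closed loop gains of interest. We take $r$, $\varepsilon$ and the endpoints defining $A$ and $\Omega$ to be rational, and we denote their total binary length by $b$. Running times are counted in bit operations.

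## 3. Construction of Test Sets

### 3.1. General Results

For $y\ne0$ let $\Delta_y(w)=\max\{r|y|,|w-y|\}$.

**Definition 3.1.** For $X,Y\subset\mathbb C$ and $\eta\ge0$, we write $Y\succeq_\eta X$ if for every $w\in X$ and $y\neq0$ there is a $w'\in Y$ with $\Delta_y(w')\le e^\eta\Delta_y(w)$.

For $y=-1/c$ we have $\Delta_y(w)=|y|\max\{r,|1+cw|\}$. Also $e^{\varepsilon/2}\le1+\varepsilon$, and (2.4) is trivial for $c=0$. Hence $B$ is an $(r,\varepsilon)$-test set if

$$P_0(j\omega,B)\succeq_{\varepsilon/2}P_0(j\omega,A)\qquad\forall\,\omega\in\Omega. \tag{3.1}$$

**Lemma 3.1.**

(i) If $Y\succeq_\eta X$ and $X\succeq_{\eta'}W$, then $Y\succeq_{\eta+\eta'}W$.

(ii) If $Y_i\succeq_\eta X_i$ for all $i$, then $\bigcup Y_i\succeq_\eta\bigcup X_i$.

(iii) If $Y\succeq_\eta X$ and $0\notin Q$, then $YQ\succeq_\eta XQ$.

(iv) If $|w'-w|\le\delta|w|$, then $\{w'\}\succeq_{2\delta/r}\{w\}$.

*Proof:* Parts (i) and (ii) follow from the definition. Part (iii) follows from $\Delta_y(qw)=|q|\Delta_{y/q}(w)$. For (iv), note that $\Delta_y(w')\le\Delta_y(w)+\delta|w|$ and $|w|\le|w-y|+|y|\le(2/r)\Delta_y(w)$. ¤

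Next, let

$$\rho=r/20,\qquad D_a=\{w\mid |w/a-1|\le\rho\}\quad(a\ne0).$$

Let $\zeta(t)$, $t\in[0,1]$, traverse at constant speed, starting from a corner, the boundary of the square with center $1$ and sides of length $4\rho$ parallel to the axes. For a positive integer $m$, let $\zeta_k=\zeta(k/m)$, $k=1,\dots,m$.

**Lemma 3.2.** Let $X,Y\subset D_a$. Suppose that for every $w\in X$ and every $k$ there is a $w'\in Y$ such that

$$|w'/a-\zeta_k|^2\le|w/a-\zeta_k|^2+\rho^2/m^2. \tag{3.2}$$

Then $Y\succeq_{9/m^2}X$.

*Proof:* By scaling, we may take $a=1$. Let $w\in X$ and $y\ne0$.

Suppose first that $|y-w|<8\rho$. Then $|y|\ge1-9\rho>1/2$, and every $w'\in Y$ satisfies $|w'-y|\le10\rho\le r|y|$. Hence $\Delta_y(w')\le\Delta_y(w)$.

Now suppose that $|y-w|\ge8\rho$, and let $u=(y-w)/|y-w|$. The ray $w+\tau u$, $\tau\ge0$, meets the boundary of the square at some $\tau\in[\rho,4\rho]$. Choose $\zeta_k$ within $h=8\rho/m$ of this point, take $w'$ from (3.2), and put $v=w'-w$. Expanding (3.2), we get

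$$|v|^2\le2\langle v,\zeta_k-w\rangle+\rho^2/m^2\le2\tau\langle v,u\rangle+2h|v|+\rho^2/m^2.$$

Therefore

$$|v-2\tau u|^2\le4\tau^2-|v|^2+4h|v|+2\rho^2/m^2\le4\tau^2+4h^2+2\rho^2/m^2,$$

so that $|v-2\tau u|\le2\tau+65\rho/m^2$. The point $w+2\tau u$ lies on the segment from $w$ to $y$. Consequently

$$|w'-y|\le|w-y|+65\rho/m^2\le(1+9/m^2)|w-y|.\qquad ¤$$

We shall take the centers $a$ from the set $G$ of numbers $2^\mu(k+jl)$, with $\mu,k,l$ integers and $\lceil2/\rho\rceil\le\max\{|k|,|l|\}\le2\lceil2/\rho\rceil$. Scaling and rounding show that every $w\ne0$ satisfies $|w/a-1|\le\rho/2$ for some $a\in G$. An annulus about $0$ whose radii have ratio at most $e^\Lambda$ meets only $O(\Lambda r^{-2})$ of the discs $D_a$, $a\in G$.

### 3.2. Test Sets for One Frequency

By an *elementary operation* we mean deciding a first order formula over the reals, or describing its solution set, or producing a solution, when the numbers of variables and polynomials and their degrees are bounded by an absolute constant. Such an operation takes time polynomial in the length of the rational coefficients. The solution set is given by boundedly many polynomials of bounded degree [B1, Ch. 14].

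Fix $\omega$ and let $Q_i=q_i(j\omega,A^i)$. The next result is proved in Appendix 1.

**Lemma 3.3.** Let $S$ be a finite set of nonzero complex rationals, let $Q$ be one of the $Q_i$ or $\{1\}$, and let $a\in G$. With $O(m+|S|\log^2(2|S|))$ elementary operations one can either establish that $SQ\cap D_a$ is empty, or find, for every $k=1,\dots,m$, a point of $SQ\cap D_a$ nearest to $a\zeta_k$, together with its factors and parameter value.

**Theorem 3.1.** Let $\Omega=\{\omega\}$ and let Assumption 2.1 hold. Then a set $B\subset A$ satisfying (3.1), and hence an $(r,\varepsilon)$-test set, with

$$|B|=O(\Lambda r^{-2}\varepsilon^{-1/2})$$

can be computed in time $r^{-4}\varepsilon^{-1/2}b^{O(1)}$.

*Proof:* Let $m=\lceil\sqrt{40n/\varepsilon}\,\rceil$ and $S_0=\{1\}$. We construct finite sets $S_i\subset Q_1\cdots Q_i$ recursively, and store with each point the parameters that produce it.

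The ratio in (2.2) is the product of the corresponding ratios for the factors, each of which is at least $1$. Hence $Q_1\cdots Q_i$ lies in an annulus whose radii have ratio at most $e^\Lambda$. Apply Lemma 3.3 to $S_{i-1}$, $Q_i$ and each of the $J=O(\Lambda r^{-2})$ discs that meet this annulus. By Lemmas 3.2 and 3.1(ii), the resulting set $Y_i$, of at most $Jm$ points, satisfies $Y_i\succeq_{9/m^2}S_{i-1}Q_i$.

Each point of $Y_i$ has the form $\sigma q_i(j\omega,\alpha^i)$, with $\sigma\in S_{i-1}$ and $\alpha^i$ algebraic. The data are rational, so $d(\omega)$ and the magnitudes of the gains are at least $2^{-O(b)}$. Thus $\ln q_i$ has Lipschitz constant $2^{O(b)}$ on $A^i$. We can therefore replace $\alpha^i$ by a rational point of $A^i$, of length $O(b)$, with a relative change in $q_i$ of at most $r/(2m^2)$. Let $S_i$ be the set so obtained. By Lemma 3.1(i),(iv),

$$S_i\succeq_{10/m^2}S_{i-1}Q_i .$$

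By Lemma 3.1(i),(iii) and induction, $S_i\succeq_{10i/m^2}Q_1\cdots Q_i$. In particular, $S_n\succeq_{\varepsilon/4}P_0(j\omega,A)$.

Finally, apply Lemmas 3.3 and 3.2 to $S_n$ and $Q=\{1\}$, with $m$ replaced by $m'=\lceil6/\sqrt\varepsilon\,\rceil$. This gives a subset $S\succeq_{\varepsilon/4}S_n$ of at most $Jm'$ points. Their parameter vectors form the required set $B$.

The computation uses $O(nJ^2m\log^2(2Jm))$ elementary operations. Each stage adds $O(b)$ bits to the stored numbers, so all coefficients have length $O(nb)$. Since $n\le b$ and $\Lambda=O(nb)$, the time bound follows. ¤

### 3.3. Test Sets for a Frequency Band

Let $\bar z$ be the least positive integer which bounds $|z|$ on $Z$, and let

$$\omega_1=16n\bar z/\rho,\qquad V=1+n\int_{\Omega\cap[0,\omega_1]}\frac{d\omega}{d(\omega)}. \tag{3.3}$$

The number $V$ is finite even when $\Omega=[0,\infty)$. It is large when the pole or zero regions run close to the axis.

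Applying Theorem 3.1 on a frequency grid of mesh proportional to $\varepsilon$ gives on the order of $\varepsilon^{-3/2}$ plants. The following lemma, proved in Appendix 2, allows us to discard most of them.

**Lemma 3.4.** Let $\mathcal F$ be a finite family of $C^2$ functions on $[0,1]$ with $|f'|\le3$ and $|f''|\le1$. For every integer $m\ge1$ there is a subfamily of $O(m)$ functions whose pointwise minimum exceeds that of $\mathcal F$ by at most $1/m^2$. It can be found from the values and first derivatives of the functions at $9m^2+1$ equally spaced points.

**Theorem 3.2.** Let $\Omega\subset[0,\infty)$ be any closed interval on which Assumption 2.1 holds. Then an $(r,\varepsilon)$-test set $B$ on $\Omega$ with

$$|B|=O(V\Lambda r^{-3}\varepsilon^{-1})$$

can be computed in time polynomial in $b$, $V$, $1/r$ and $1/\varepsilon$.

*Proof:* (i) *Division into windows.* Divide $\Omega\cap[0,\omega_1]$ into consecutive windows $[\omega_0,\omega_0+\theta]$. Take $\theta$ to be the largest power of $2$ not exceeding $\rho d(\omega_0)/(16n)$, and shorten the last window as needed. Since $d$ has Lipschitz constant $1$, we have $d\le2d(\omega_0)$ on the window. Hence each window but the last contributes at least $\rho/64$ to $V$, and there are $O(V/r)$ windows. On such a window put

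$$w_\alpha(t)=P_0(j(\omega_0+\theta t),\alpha),\qquad t\in[0,1].$$

If $\Omega$ extends beyond $\omega_1$, add the window $[\omega_1,\infty)$. On it put $t=\omega_1/\omega$ and $w_\alpha(t)=P_0(j\omega,\alpha)/(j\omega)^\nu$, where $\nu$ is the number of zeros minus the number of poles. Extend $w_\alpha$ to $t=0$ by continuity. By Lemma 3.1(iii), the factor $(j\omega)^\nu$ does not affect (3.1).

In both cases

$$w_\alpha(t)=w_\alpha(0)\prod_l(1+\gamma_lt)^{\pm1},\qquad|\gamma_l|\le\rho/(16n),$$

with at most $2n$ factors. Therefore

$$|(\ln w_\alpha)'|\le\rho/4,\qquad|(\ln w_\alpha)''|\le\rho^2/32. \tag{3.4}$$

Moreover, the values $w_\alpha(0)$ lie in an annulus whose radii have ratio at most $e^\Lambda$. (In the last window they are the values of the gain.) It suffices to construct a set of size $O(\Lambda r^{-2}\varepsilon^{-1})$ for each window and to take the union.

(ii) *A preliminary set.* Let $N=\lceil1/\varepsilon\rceil$. Apply Theorem 3.1, with $\varepsilon/4$ in place of $\varepsilon$, at the frequencies corresponding to $t_l=l/N$, $l=1,\dots,N$. Let $B'$ be the union of the resulting sets.

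Every $t\in[0,1]$ is within $\varepsilon$ of some $t_l$. By (3.4), each of $w_\alpha(t)$ and $w_\alpha(t_l)$ then differs from the other by a relative amount of at most $\rho\varepsilon/2$. By Lemma 3.1(iv), passing from $t$ to $t_l$, or back, costs $\varepsilon/20$. Since $\varepsilon/8+2\varepsilon/20\le\varepsilon/4$,

$$\{w_\alpha(t)\mid\alpha\in B'\}\succeq_{\varepsilon/4}\{w_\alpha(t)\mid\alpha\in A\}\qquad\forall\,t\in[0,1]. \tag{3.5}$$

(iii) *Thinning.* Assign to each $\alpha\in B'$ an $a\in G$ with $|w_\alpha(0)/a-1|\le\rho/2$. This divides $B'$ into $O(\Lambda r^{-2})$ classes. For $\alpha$ in the class of $a$, (3.4) shows that $v=w_\alpha/a$ satisfies

$$|v-1|\le e^{3\rho/4}-1\le\rho,\qquad|v'|\le\rho/3,\qquad|v''|\le\rho^2/10$$

on $[0,1]$. Let $m=\lceil6/\sqrt\varepsilon\,\rceil$. Since $|v-\zeta_k|\le4\rho$, the functions $f=|v-\zeta_k|^2/\rho^2$ satisfy $|f'|\le8/3$ and $|f''|\le2/9+4\rho/5\le1$.

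For each class and each $k=1,\dots,m$, apply Lemma 3.4 to these functions and keep the corresponding $O(m)$ parameter vectors. The set $B$ of all vectors kept has $O(\Lambda r^{-2}m^2)$ elements. For every $t$, (3.2) holds within each class. Lemmas 3.2 and 3.1(ii) now give

$$\{w_\alpha(t)\mid\alpha\in B\}\succeq_{\varepsilon/4}\{w_\alpha(t)\mid\alpha\in B'\}.$$

Together with (3.5), this proves (3.1) on the window.

Apart from the $O(V/(r\varepsilon))$ applications of Theorem 3.1, the construction uses polynomially many operations on rationals of polynomial length. ¤

## 4. The Majorizing Functions and Their Properties

The reciprocal $1/P_0$ is again of the form (2.1), with the same $\Lambda$ and $V$. Thus, by taking a union, we obtain a test set for both $P_0$ and $1/P_0$ within the bounds of Section 3.

**Theorem 4.1.** Let Assumption 2.1 hold, and let $B$ be an $(r,\varepsilon)$-test set on $\Omega$ for both $P_0$ and $1/P_0$. For $H=H_{yd}$ or $H_{yu}$, let $\bar\psi=(1+\varepsilon)\psi_B$. Let $\omega\in\Omega$, and suppose that $C(x,j\omega)$ is finite.

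(a) We have $\bar\psi(x,\omega)\le(1+\varepsilon)\psi_A(x,\omega)$. If $\bar\psi(x,\omega)<1/r$, then also $\psi_A(x,\omega)\le\bar\psi(x,\omega)$. Hence, for any bound $\kappa(\omega)<1/r$,

$$\psi_A\le\frac{\kappa}{1+\varepsilon}\ \Longrightarrow\ \bar\psi\le\kappa\ \Longrightarrow\ \psi_A\le\kappa. \tag{4.1}$$

(b) If $\bar\psi(x,\omega)$ is finite and $C$ is Lipschitz continuous near $(x,\omega)$, then $\bar\psi$ is Lipschitz continuous near $(x,\omega)$.

*Proof:* (a) The first inequality holds because $B\subset A$. For $H_{yd}$, let $\ell$ attain the maximum defining $\psi_A$, and apply (2.4) with $c=\ell C$. This gives $1/\bar\psi\le\max\{r,1/\psi_A\}$, which proves the second inequality. For $H_{yu}$, the case $C=0$ is trivial. Otherwise $1/H_{yu}=1+(\ell C)^{-1}P_0^{-1}$, and the same argument applies to $1/P_0$.

(b) Parametrize $L(\omega)$ by $u\in[0,1]^2$, interpolating linearly between the magnitude bounds and between the phase bounds. By compactness, $1+P_0\ell C$ is bounded away from zero near $(x,\omega)$, uniformly over $(\alpha,u)\in B\times[0,1]^2$. The functions $|H|$ indexed by $(\alpha,u)$ therefore have a common Lipschitz constant there, and their maximum inherits it. ¤

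The saturation inequalities of [P1] involve $|C||H_{yd}|$ and $|FC||H_{yd}|$, where $F$ is the precompensator. They are majorized to the same relative accuracy wherever $\bar\psi<1/r$ for $H_{yd}$.

For each $\alpha\in B$, the maximization over $L(\omega)$ is over a magnitude-phase rectangle. By [P1, Appendix 3], it takes a bounded number of function evaluations. When $\ell\equiv1$, the majorizing inequality is just the finite system $(1+\varepsilon)^2|H|^2\le\kappa^2$, $\alpha\in B$, which is smooth wherever $C$ is smooth and $H$ is finite.

We turn next to the modified Nyquist inequality of [P1]. Write $P_0=n_p/d_p$, with the gain included in $n_p$, and $C=n_C/d_C$. Let $d_0$ be a fixed Hurwitz polynomial and let $k_1,k_2>0$. With all functions evaluated at $j\omega$, the inequality requires that $\xi(T_1+T_2)\le0$ on $A\times L(\omega)$, where

$$T_1=\frac{n_Cn_p\ell}{d_0},\qquad T_2=\frac{d_Cd_p}{d_0},\qquad\xi(T)=\mathrm{Im}\,T-k_1(\mathrm{Re}\,T)^2+k_2 .$$

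The polynomials $n_p$ and $d_p$ are products as in (2.1), and they depend on disjoint groups of parameters.

**Theorem 4.2.** Let $B_1$ and $B_2$ be $(r,\varepsilon)$-test sets on $\Omega$ for $n_p$ and $d_p$. Let $x$ and $\omega\in\Omega$ be such that $|T_1|,|T_2|\le\Gamma$ on $A\times L(\omega)$, and suppose that $r\le1/(1+2k_1\Gamma)$. Then

$$0\le\max_{A\times L(\omega)}\xi-\max_{B_1\times B_2\times L(\omega)}\xi\le6\varepsilon\Big(4k_1\Gamma^2+\frac1{4k_1}\Big). \tag{4.2}$$

*Proof:* Only the upper bound needs proof. Fix $\ell$, and let $T=T_1+T_2$ be any admissible value. With $u=-\mathrm{Re}\,T+j/(2k_1)$, expansion gives

$$\xi(T+v)\ge\xi(T)+k_1(|u|^2-|v-u|^2)\qquad\forall\,v\in\mathbb C.$$

Let $y=T_1+u$. Since $|u|\ge1/(2k_1)$, we have $r|y|\le r(1+2k_1\Gamma)|u|\le|u|$. By (2.4) with $c=-n_C\ell/(d_0y)$, some element of $B_1$ gives a value $T_1'$ with

$$|T_1'-y|\le(1+\varepsilon)\max\{r|y|,|u|\}=(1+\varepsilon)|u|.$$

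(For $y=0$, take a limit, using the finiteness of $B_1$.) Thus replacing $T_1$ by $T_1'$ lowers $\xi$ by at most $3\varepsilon k_1|u|^2\le3\varepsilon(4k_1\Gamma^2+1/(4k_1))$. Repeating the argument for $T_2$ completes the proof. ¤

Adding the right hand side of (4.2) to the maximum over $B_1\times B_2\times L(\omega)$ therefore yields a majorization whose conservatism is at most that amount.

## 5. Lower Bounds

### 5.1. The Number of Plants

**Theorem 5.1.** Let $r\le1/2$, and let

$$P_0=\frac{(s+p)\big((s+\frac12)^2+\gamma^2\big)}{(s+1)^3},\qquad p\in[1,2],\quad\gamma\in[2,3].$$

Every $(r,\varepsilon)$-test set on $[1,3]$ has at least $1/(25\varepsilon)$ elements. Every $(r,\varepsilon)$-test set on $\{2\}$ has at least $1/(13\sqrt\varepsilon)$ elements.

*Proof:* Use the coordinates $p$ and $a=\gamma^2+\frac14$, which range over a rectangle of area $5$. Fix $(p_0,a_0)$ in it, and let $\omega=\sqrt{a_0-p_0}\in[\frac32,3]$. Put $g=p_0+j\omega$, $u=p-p_0$ and $v=a-a_0$. The numerator of $P_0(j\omega,\cdot)$ is $W=(g+u)(g+v)$, and

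$$W-p_0g=j\omega g+E,\qquad E=g(u+v)+uv.$$

We have $\langle j\omega g,E\rangle=-\omega^2uv$ and $|E|\ge|\mathrm{Im}\,E|=\omega|u+v|$. Hence $|W-p_0g|^2\ge\omega^2(|g|^2+u^2+v^2)$. For $c=-(1+j\omega)^3/(p_0g)$, this reads

$$|1+cP_0|^2\ge\frac{\omega^2}{p_0^2}\Big(1+\frac{u^2+v^2}{|g|^2}\Big),$$

with equality at $u=v=0$. Now $\omega/p_0\ge r$, $|g|^2\le13$ and $(1+\varepsilon)^2\le1+3\varepsilon$. So (2.4) at this frequency forces the test set to contain a point with $u^2+v^2\le39\varepsilon$.

For $\Omega=[1,3]$, the discs of area $39\pi\varepsilon$ about the test points must therefore cover the whole rectangle. For $\Omega=\{2\}$, they must cover the segment $a_0=p_0+4$, $p_0\in[1,2]$. Comparing areas, and then lengths, gives the two bounds. ¤

### 5.2. The Running Time

Consider the following problem.

**Problem E.** Let $P_0=\prod_{i=1}^n(s+p_i)^{-1}$, with each $p_i$ in a rational subinterval of $[\frac12,2]$. Given a complex rational $c$ and a rational $\varepsilon\in(0,1]$, compute

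$$\psi=\max_{\alpha\in A}|1+cP_0(j,\alpha)|^{-1}$$

to within a factor $1+\varepsilon$. It is promised that $\psi\le2$ and that $\Lambda\le2$ at $\omega=1$.

Here $b$ includes the length of $c$. Theorems 3.1 and 4.1, with $r=1/5$, solve Problem E in time $\varepsilon^{-1/2}b^{O(1)}$.

The strong exponential time hypothesis (SETH) asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT in $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$. The next result is proved in Appendix 3.

**Theorem 5.2.**

(a) Problem E is NP-hard when $\varepsilon$ is given in binary.

(b) Under SETH, there is no $\delta>0$ for which Problem E can be solved in time $\varepsilon^{-1/2+\delta}b^{O(1)}$.

(c) Unless P = NP, $(r,1)$-test sets for one frequency cannot be computed in time $b^{O(1)}$ when $r$ is given in binary.

Thus some majorization is unavoidable unless P = NP, even for a cascade of stable first order lags. By (c), the dependence on the ceiling $1/r$ cannot be made polylogarithmic either.

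## 6. Conclusion

We have shown that, when no uncertain pole or zero reaches the frequency band and closed loop gains are kept below a chosen ceiling, the magnitude majorizations of [P1] can be replaced by locally Lipschitz continuous ones of prescribed accuracy. In the worst case, the number of plants needed is of exact order $\varepsilon^{-1/2}$ for one frequency and $\varepsilon^{-1}$ for a band. Under SETH, the construction for one frequency also has the best possible exponent in its running time.

We make no claim of optimality for the powers of $1/r$, or for the construction time on a band. The elementary operations carry large constants, and we have not tested an implementation. The time domain constraints of [P1] are not covered by our results.

## References

A1: Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D., "SETH-Based Lower Bounds for Subset Sum and Bicriteria Path," ACM Trans. Algorithms, Vol. 18, 2022.

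A2: Agarwal, P. K., Har-Peled, S., and Varadarajan, K. R., "Approximating Extent Measures of Points," J. ACM, Vol. 51, 2004.

A3: Apkarian, P., Dao, M. N., and Noll, D., "Parametric Robust Structured Control Design," arXiv:1405.4202, 2014.

A4: Arya, S., Malamatos, T., and Mount, D. M., "Space-Time Tradeoffs for Approximate Nearest Neighbor Searching," J. ACM, Vol. 57, 2009.

B1: Basu, S., Pollack, R., and Roy, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

B2: Braatz, R. D., Young, P. M., Doyle, J. C., and Morari, M., "Computational Complexity of μ Calculation," IEEE Trans. Automatic Control, Vol. 39, 1994.

D1: Dudley, R. M., "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," J. Approximation Theory, Vol. 10, 1974.

F1: Fu, M., Dasgupta, S., and Blondel, V., "Robust Stability under a Class of Nonlinear Parametric Perturbations," IEEE Trans. Automatic Control, Vol. 40, 1995.

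G1: Geréb, G., and Sándor, A., "Polyarc Bounded Complex Interval Arithmetic," arXiv:2402.06430, 2024.

G2: Gonzaga, C., Polak, E., and Trahan, R., "An Improved Algorithm for Optimization Problems with Functional Inequality Constraints," IEEE Trans. Automatic Control, Vol. 25, 1980.

G3: Gutman, P.-O., Baril, C., and Neumann, L., "An Algorithm for Computing Value Sets of Uncertain Transfer Functions in Factored Real Form," IEEE Trans. Automatic Control, Vol. 39, 1994.

I1: Ibarra, O. H., and Kim, C. E., "Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems," J. ACM, Vol. 22, 1975.

O1: Ohta, Y., Gong, L., and Haneda, H., "Polygon Interval Arithmetic and Design of Robust Control Systems," Proc. IEEE Conf. on Decision and Control, 1990.

P1: Polak, E., and Stimler, D. M., "Optimization-Based Design of SISO Control Systems with Uncertain Plant: Problem Formulation," Memo No. UCB/ERL M83/16, University of California, Berkeley, 1983.

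P2: Polak, E., and Stimler, D. M., "Majorization: A Computational Complexity Reduction Technique in Control System Design," IEEE Trans. Automatic Control, Vol. 33, 1988.

S1: Sahni, S., "Computationally Related Problems," SIAM J. Computing, Vol. 3, 1974.

S2: Sharir, M., and Agarwal, P. K., *Davenport-Schinzel Sequences and Their Geometric Applications*, Cambridge University Press, 1995.

S3: Szemerédi, E., "On a Problem of Davenport and Schinzel," Acta Arithmetica, Vol. 25, 1974.

## Appendix 1: Computation of Nearest Points

We use the standard method for lower envelopes [S2] and the following theorem [S3]. A sequence over $N\ge2$ symbols, with adjacent terms distinct, in which any two symbols alternate at most a fixed number of times, has length $O(N\log^*N)$, where $\log^*$ is the iterated logarithm.

*Proof of Lemma 3.3:* Discard each $\sigma\in S$ for which $\sigma Q\cap D_a$ is empty. If none remains, then $SQ\cap D_a$ is empty. Otherwise order the remaining ones and let

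$$f_\sigma(t)=\min\{|w-a\zeta(t)|^2\mid w\in\sigma Q\cap D_a\}.$$

The set $\{t\mid f_\sigma(t)\le f_{\sigma'}(t)\}$ is defined by a first order formula of bounded size. Hence it is a union of boundedly many intervals, and a bounded number of elementary operations locate their endpoints relative to the grid $\{k/m\}$.

Label each $k$ with the first $\sigma$ that minimizes $f_\sigma(k/m)$. If $\sigma$ precedes $\sigma'$, then every alternation between these two labels changes the truth value of $f_\sigma\le f_{\sigma'}$. Two labels therefore alternate only a bounded number of times. By the theorem above, the labeling consists of $O(|S|\log(2|S|))$ runs of equal labels. The same bound applies to every subset of $S$, in terms of its own size.

Now split $S$ into halves and compute their runs recursively. Overlay the two lists of runs, and compare the two competing functions on each piece. Each level of the recursion costs $O(|S|\log(2|S|))$ operations. Finally, for each $k$, one more operation produces a minimizing parameter value for the label of $k$. ¤

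## Appendix 2: Thinning of a Family of Functions

*Proof of Lemma 3.4:* Let $M=3m$. For each grid point $t\in\{0,1/M^2,\dots,1\}$, choose $f_t\in\mathcal F$ with the least value at $t$, and let $g(t)=t-f_t'(t)\in[-3,4]$.

First we show that $g$ is nondecreasing. For grid points $t<t'$, the function $h=f_{t'}-f_t$ satisfies $h(t)\ge0\ge h(t')$. So $h'(\tau)\le0$ at some $\tau$ between them. Since $|f''|\le1$,

$$f_{t'}'(t')-f_t'(t)\le h'(\tau)+(t'-\tau)+(\tau-t)\le t'-t,$$

as required.

Group the grid points by the pair $(\lfloor Mt\rfloor,\lfloor Mg(t)\rfloor)$. Both entries are nondecreasing, so there are at most $8M+1$ groups. Choose one point $t'$ from each group and keep $f_{t'}$.

If $t$ is in the group of $t'$, then $|t-t'|\le1/M$ and $|f_{t'}'(t')-f_t'(t)|\le2/M$. Hence $h=f_{t'}-f_t$ satisfies $|h'|\le3/M$ between $t$ and $t'$. Since $h(t')\le0$, we get $h(t)\le3/M^2$.

Thus the two minima differ by at most $3/M^2$ on the grid. Both have Lipschitz constant $3$, and every point of $[0,1]$ is within $1/(2M^2)$ of the grid. So they differ by at most $6/M^2\le1/m^2$ everywhere. ¤

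## Appendix 3: Reduction from Subset Sum

The Subset Sum problem asks whether some subset of given positive integers $a_1,\dots,a_n\le U$ has sum $U$. It is NP-complete. Under SETH, for every $\delta>0$ there is a $\gamma>0$ such that it cannot be solved in time $O(U^{1-\delta}2^{\gamma n})$ [A1].

The use of a concave penalty to force parameters to their endpoints goes back to [S1]. Here the penalty is supplied by the curvature of the gain-phase characteristic of a lag.

*Proof of Theorem 5.2:* (i) *The intervals.* Let $\eta=1/(4nU)$ and $t_i=\eta a_i$, so that $\sum t_i\le1/4$. On $(0,\pi)$ let $g(\theta)=\theta-\ln\sin\theta$. Then $g''\ge1$, the minimum of $g$ is at $\pi/4$, and

$$j+\cot\theta=\exp\big(g(\theta)-(1-j)\theta\big). \tag{A3.1}$$

Define $\theta_i\in(0,\pi/2)$ by $\cot\theta_i=(e^{t_i}-\cos t_i)/\sin t_i$. Then $\sin(\theta_i+t_i)=e^{t_i}\sin\theta_i$, i.e., $g(\theta_i+t_i)=g(\theta_i)$. In particular, $\pi/4$ lies between $\theta_i$ and $\theta_i+t_i$, so that

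$$A^i=[\cot(\theta_i+t_i),\ \cot\theta_i]\subset[0.59,1.69].$$

Write $p_i=\cot(\theta_i+\tau_i)$ with $\tau_i\in[0,t_i]$, and put

$$E=\sum_i\big(g(\theta_i)-g(\theta_i+\tau_i)\big),\qquad\sigma=\sum_i\tau_i-\eta U.$$

Then $|\sigma|\le1/4$ and, because $g''\ge1$,

$$E\ge\tfrac12\sum_i\tau_i(t_i-\tau_i)\ge0. \tag{A3.2}$$

(ii) *The compensator value.* Let $c=-(1+j)e^{-(1-j)\eta U}\prod_i(j+\cot\theta_i)$. By (A3.1),

$$cP_0(j,\alpha)=-(1+j)w,\qquad w=e^{E+(1-j)\sigma}.$$

Therefore

$$|1+cP_0|^2=1+2e^{E+\sigma}\big(e^{E+\sigma}-\cos\sigma-\sin\sigma\big).$$

The function $e^\sigma-\cos\sigma-\sin\sigma$ vanishes at $0$ together with its derivative, and its second derivative exceeds $1$ for $|\sigma|\le1/4$. Using also $e^{E+\sigma}\ge e^\sigma(1+E)$, we obtain

$$|1+cP_0|^2\ge1+2e^{2\sigma}E+e^\sigma\sigma^2\ge1+E+\sigma^2/2. \tag{A3.3}$$

(iii) *The gap.* If a subset has sum $U$, take $\tau_i=t_i$ on it and $\tau_i=0$ elsewhere. Then $w=1$, and hence $\min_A|1+cP_0|=1$.

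Suppose now that no subset has sum $U$. Let $\delta_i$ be the distance from $\tau_i/\eta$ to $\{0,a_i\}$. Since $a_i\ge1$, (A3.2) gives $E\ge\eta^2\sum\delta_i/4$. If $\sum\delta_i\ge1/2$, then $E\ge\eta^2/8$. Otherwise, $\sum\tau_i/\eta$ is within $1/2$ of an integer other than $U$, so that $\sigma^2/2\ge\eta^2/8$. In both cases (A3.3) gives

$$\min_A|1+cP_0|\ge1+\eta^2/20. \tag{A3.4}$$

(iv) *Rounding.* The magnitude $|P_0|$ is monotone in each $p_i$. Its extreme values have ratio $e^{\sum t_i}\le e^{1/4}$, and $|cP_0|\le\sqrt2e^{1/4}<2$. Also $|\partial\ln P_0/\partial p_i|\le1$.

Let $\varepsilon=\eta^2/100$. In polynomial time we can round the interval endpoints and $c$ to $O(\log(2nU))$ significant bits, in such a way that the set $cP_0(j,A)$ moves by at most $\varepsilon$ in the Hausdorff metric. The result is an instance of Problem E which satisfies the promises, with $b=O(n\log(2nU))$.

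For this instance, $1/\psi\le1+\varepsilon$ if the subset exists, and $1/\psi\ge1+4\varepsilon$ if it does not. Since $(1+\varepsilon)^3<1+4\varepsilon$, a solution of Problem E distinguishes the two cases. This proves (a).

Since $\varepsilon^{-1/2}=40nU$, an algorithm as in (b), where we may assume $\delta<1/2$, would solve Subset Sum in time $(n\log 2U)^{O(1)}U^{1-2\delta}$. This contradicts [A1] under SETH, and proves (b).

For (c), replace $c$ by $c'=c/(1+j)$. Before rounding, $|1+c'P_0|=|1-w|$. Its minimum is $0$ if the subset exists. Otherwise it is at least $\eta^2/(20\sqrt2)$, by (A3.4) and the inequality $|1-(1+j)w|\le1+\sqrt2|1-w|$. After rounding, the minimum is at most $\eta^2/100$ in the first case and exceeds $\eta^2/50$ in the second.

Take $r=\eta^2/100$. The minimum over an $(r,1)$-test set is then at most $\eta^2/50$ in the first case and exceeds $\eta^2/50$ in the second. Computing such a set in polynomial time would therefore decide Subset Sum in polynomial time. ¤
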